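# Resilience of the inertial viscosity proximal gradient algorithm to non-summable perturbations, with a sharp partial-sum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial viscosity proximal gradient algorithm for convex composite minimization in a real Hilbert space. Pakkaranang, Kumam, Berinde and Suleiman treated this algorithm under summable perturbations. We prove strong convergence under a weaker condition on the partial sums of the perturbations, which takes cancellation into account. The step sizes lie in a compact subinterval of $(0,2/L)$, and the inertia is either asymptotically negligible or a sufficiently small constant. With viscosity parameters $1/(n+1)$, the condition admits orthogonal errors of size $n^{-s}$ for every $s>1/2$. It is exact for every class of perturbations defined by quasi-concave bounds on partial sums: when it fails, some member of the class destroys convergence on a fixed problem in $\ell^2$, already without inertia. The convergence theorem is false for general firmly nonexpansive mappings. An application to signal recovery from noisy data is given.

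**Keywords** Composite optimization · Proximal gradient algorithm · Inertial algorithm · Perturbation resilience · Superiorization · Rademacher–Menshov inequality

**Mathematics Subject Classification** 47H09 · 65K10 · 90C25

## 1 Introduction

Let $H$ be a real Hilbert space. We consider the non-smooth composite optimization problem

$$\min_{x\in H}\ \Phi(x):=\psi(x)+\varphi(x),\tag{1}$$

where $\psi$ is convex with an $L$-Lipschitz gradient and $\varphi$ is proper, convex and lower semicontinuous. Its solution set is denoted by $\Omega$.

The proximal gradient algorithm for (1) converges weakly [1]. To obtain strong convergence, Guo and Cui [2] combined it with Moudafi's viscosity method [3]. Pakkaranang, Kumam, Berinde and Suleiman [4] then added an inertial step:

$$\theta_n=x_n+\zeta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nf(\theta_n)+(1-\alpha_n)\operatorname{prox}_{\lambda_n\varphi}\big(\theta_n-\lambda_n\nabla\psi(\theta_n)\big)+e_n,\tag{2}$$

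where $f$ is a contraction. Their main theorem [4, Theorem 2] asserts strong convergence to the solution $x^*\in\Omega$ of

$$\langle x^*-f(x^*),x-x^*\rangle\ge0\qquad\forall x\in\Omega,\tag{3}$$

provided that $\sum\|e_n\|<\infty$ and

- (B1) $0<\inf_k\lambda_k\le\lambda_n<2/L$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$;
- (B2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (B3) $\zeta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

They deduce that $\theta_n$ may be replaced by $\theta_n+\beta_nv_n$, with $\{v_n\}$ bounded and $\{\beta_n\}$ nonnegative and summable. This is the resilience property on which the superiorization methodology [5] rests.

The usual deterministic error conditions for strongly convergent methods concern the norms $\|e_n\|$. Besides summability, one may assume $\|e_n\|=o(\alpha_n)$, as in Boikanyo and Moroşanu [6]. Shehu [7] recently obtained strong convergence at an accelerated rate under $\sum n\|e_n\|<\infty$. Such conditions cannot detect cancellation.

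Cancellation has been exploited in other ways. Colao and Foglia [8] treat a stochastic Halpern gradient method by means of a martingale structure. Atchadé, Fort and Moulines [9] assume the convergence of a series in which the errors are paired with functions of the iterates. The partial-sum condition of Kushner and Clark [10] concerns recursions whose whole update is multiplied by a vanishing gain, which is not the case in (2).

In this paper we give a condition on the perturbations alone that guarantees strong convergence for all problems (1) with $\Omega\ne\emptyset$ (Theorem 2), and we show that it is exact on classes defined by partial-sum bounds (Theorem 3). To illustrate, let $\alpha_n=(n+1)^{-r}$ with $0<r\le1$. Suppose that near time $n$ any $m\lesssim1/\alpha_n$ consecutive errors have a sum of norm at most $\varepsilon m^\gamma$. Under the step size and inertia restrictions of Assumption 2 below, convergence is then guaranteed for all problems in all Hilbert spaces exactly when

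$$\varepsilon=o(\alpha_n^{1/2})\ \ (0\le\gamma<\tfrac12),\qquad \varepsilon=o\Big(\frac{\alpha_n^{1/2}}{\log(1/\alpha_n)}\Big)\ \ (\gamma=\tfrac12),\qquad \varepsilon=o(\alpha_n^{\gamma})\ \ (\tfrac12<\gamma\le1).$$

The case $\gamma=1$ is the known condition $\|e_n\|=o(\alpha_n)$. To our knowledge, the general criterion and its sharpness are new.

Several ideas come from earlier work. Besov time regularity of order $1/2$ was used by Savaré [11] for parabolic variational inequalities in continuous time, and our Lemma 4 is a discrete estimate of that type. Lemma 2 adapts the summation arguments of Young [12], Rademacher [13] and Menshov [14]. The counterexample in Theorem 3 is modelled on the constructions of Menshov [14] and of Hahn and Klass [15] for square-integrable processes. The range of constant inertia that we allow is the one familiar from [16, 17].

Section 2 contains notation and a summation lemma. Section 3 contains the main results and an application to signal recovery. Section 4 gives two examples that delimit the hypotheses, and Section 5 concludes.

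## 2 Preliminaries

An *interval* is a nonempty finite set $I$ of consecutive integers, and $|I|$ is its cardinality. For a sequence $\nu=\{\nu_n\}$ in $H$ we write $\nu(I)=\sum_{n\in I}\nu_n$. Given an interval $W$, put

$$q_m(\nu;W)=\Big(\frac1m\sum_{I\subset W,\ |I|=m}\|\nu(I)\|^2\Big)^{1/2},\qquad [\nu]_W=\sum_{j\ge0}q_{2^j}(\nu;W),$$

where $I$ runs over intervals and $q_m=0$ for $m>|W|$. Define

$$\|\nu\|_W=\inf_{\nu'}\Big\{\sum_{n\in W}\|\nu_n-\nu_n'\|+[\nu']_W\Big\}.$$

This is a norm on $H^W$, and

$$\Big(\sum_{n\in W}\|\nu_n\|^2\Big)^{1/2}\le\|\nu\|_W\le\min\Big\{\sum_{n\in W}\|\nu_n\|,\ [\nu]_W\Big\}.\tag{4}$$

For a sequence $y$, let $\operatorname{osc}(y;I)=\max_{k,n\in I}\|y_k-y_n\|$ and

$$V_W(y)=\max\Big(\sum_l\operatorname{osc}(y;I_l)^2\Big)^{1/2},$$

the maximum being over families of disjoint intervals $I_l\subset W$ that all have the same length.

**Lemma 1** [1] *Let $\psi,\varphi$ be as in (1) and $0<\lambda<2/L$.*

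1. *$y=\operatorname{prox}_{\lambda\varphi}(x)$ if and only if $x-y\in\lambda\partial\varphi(y)$. Also, $z\in\Omega$ if and only if $-\nabla\psi(z)\in\partial\varphi(z)$.*
2. *For all $x,y\in H$, $\psi(y)\le\psi(x)+\langle\nabla\psi(x),y-x\rangle+\frac L2\|y-x\|^2$ and $\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle\ge\frac1L\|\nabla\psi(x)-\nabla\psi(y)\|^2$.*
3. *The mappings $\operatorname{prox}_{\lambda\varphi}$ and $\mathrm{Id}-\lambda\nabla\psi$ are nonexpansive, and $\Omega$ is the fixed point set of $\operatorname{prox}_{\lambda\varphi}\circ(\mathrm{Id}-\lambda\nabla\psi)$.*

**Lemma 2** *Let $K_l$ be disjoint subintervals of $W$ and let $z_l\in H$. Put $M_l=\max_{n\in K_l}\|y_n-z_l\|$ and $M=(\sum_lM_l^2)^{1/2}$. Then*

$$\sum_l\Big|\sum_{n\in K_l}\langle\nu_n,y_n-z_l\rangle\Big|\le\|\nu\|_W\big(2M+V_W(y)\big).$$

*Proof* The left side is subadditive in $\nu$ and is at most $M\sum_{n\in W}\|\nu_n\|$. It therefore suffices to prove the inequality with $[\nu]_W$ in place of $\|\nu\|_W$.

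Take $2^J>|W|$. For $\sigma\in\{0,\dots,2^J-1\}$, call *dyadic* the intervals $\{\sigma+k2^j+1,\dots,\sigma+(k+1)2^j\}$ with $k\in\mathbb Z$ and $0\le j\le J$. Let $Q_j^2$ be the sum of $\|\nu(I)\|^2$ over the dyadic $I\subset W$ of length $2^j$. A given interval of length $2^j$ is dyadic for a fraction $2^{-j}$ of the values of $\sigma$. So the average of $Q_j^2$ over $\sigma$ is $q_{2^j}(\nu;W)^2$, and we can fix $\sigma$ with $\sum_jQ_j\le[\nu]_W$.

Write $P^+$ for the right half of a dyadic interval $P$. By induction on the length, every dyadic $I$ satisfies

$$\sum_{n\in I}\langle\nu_n,y_n-z\rangle=\langle\nu(I),y_{\min I}-z\rangle+\sum_{P\subset I\text{ dyadic},\ |P|\ge2}\langle\nu(P^+),y_{\min P^+}-y_{\min P}\rangle .$$

Each $K_l$ is the disjoint union of its maximal dyadic subintervals, and at most two of these have any given length. Apply the identity to all of them, with $z=z_l$. By the Cauchy–Schwarz inequality, the first terms with $|I|=2^j$ contribute at most $\sqrt2MQ_j$, and the terms with $|P|=2^{j+1}$ contribute at most $V_W(y)Q_j$. Summing over $j$ proves the lemma. □

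Now let $\alpha_n\in[0,1]$ satisfy (B2). Put $n_1=1$, and let $n_{i+1}$ be the least integer with $\sum_{n=n_i}^{n_{i+1}-1}\alpha_n\ge1$. The *blocks* are $W_i=\{n_i,\dots,n_{i+1}-1\}$, and $N_i=|W_i|$. Thus $1\le\sum_{n\in W_i}\alpha_n<2$ and $N_i\to\infty$.

**Definition 1** A sequence $\nu$ in $H$ is *negligible* if $\|\nu\|_{W_i}\to0$ as $i\to\infty$.

Negligible sequences form a vector space. By (4), this space contains all sequences with $\sum\|\nu_n\|<\infty$ and all sequences with $\|\nu_n\|=o(\alpha_n)$.

## 3 Main results

**Assumption 1** The function $\psi:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$. The function $\varphi:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $\Omega\neq\emptyset$. The mapping $f:H\to H$ is a $\rho$-contraction with $\rho\in[0,1)$.

Under this assumption, (3) has a unique solution $x^*$, the fixed point of the contraction $P_\Omega\circ f$.

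---

**Algorithm 3.1: Inertial viscosity proximal gradient algorithm with three perturbations**

**Initialization:** Choose $x_0,x_1\in H$ and set $n=1$.

**Step 1:** Compute $\theta_n=x_n+\zeta_n(x_n-x_{n-1})+\beta_nv_n$.

**Step 2:** Compute $y_n=\operatorname{prox}_{\lambda_n\varphi}\big(\theta_n-\lambda_n\nabla\psi(\theta_n)+d_n\big)$.

**Step 3:** Compute $x_{n+1}=\alpha_nf(\theta_n)+(1-\alpha_n)y_n+e_n$, increase $n$ by one and return to Step 1.

---

Here $\beta_nv_n$ is a superiorization step, $d_n$ is a gradient error and $e_n$ is an outer error. All three may depend on the iterates.

**Assumption 2** There are constants $\zeta\in[0,1/3)$ and $0<\underline\lambda\le\overline\lambda$ such that:

- (A1) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (A2) $\underline\lambda\le\lambda_n\le\overline\lambda$ and $\overline\lambda L/2<\kappa:=(1-3\zeta)/(1-\zeta)^2$;
- (A3) the sequence $\{(\zeta_n-\zeta)(x_n-x_{n-1})\}$ is negligible.

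Since $\kappa\le1$, (A2) implies $\overline\lambda<2/L$, and for $\zeta=0$ it requires no more of $\overline\lambda$. Condition (A3) holds with $\zeta=0$ under (B3), and it holds trivially when $\zeta_n\equiv\zeta$.

Put $F=\Phi-\min\Phi$ and

$$u_n=(\zeta_n-\zeta)(x_n-x_{n-1})+\beta_nv_n,\qquad h_n=f(\theta_n)-y_n,\qquad w_n=\alpha_nh_n+e_n,\qquad \xi_n=u_n+d_n+w_n,$$

$$p_n=\frac{\zeta}{1-\zeta}(x_n-x_{n-1}),\qquad g_n=x_{n+1}-x_n-\zeta(x_n-x_{n-1}).$$

Then

$$\theta_n=x_n+(1-\zeta)p_n+u_n,\quad x_{n+1}=y_n+w_n,\quad g_n=y_n-\theta_n+u_n+w_n,\quad p_{n+1}=\zeta p_n+\frac{\zeta g_n}{1-\zeta}.\tag{5}$$

Define

$$E_n(z)=(1-\zeta)\big(\|x_n+p_n-z\|^2+\|p_n\|^2\big),\qquad s_n=\|u_n\|^2+\|w_n\|^2,\qquad D_n=F(y_n)+\|g_n\|^2+\|p_n\|^2+s_n.$$

In Lemmas 3 and 4, the letters $c$ and $C$ denote positive constants that depend only on $L,\underline\lambda,\overline\lambda,\zeta$ and may change from line to line. From (5) and $\zeta<1/3$,

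$$\|x_n-z\|^2\le3E_n(z),\qquad\|p_n\|^2\le\tfrac32E_n(z),\qquad\|y_n-\theta_n\|^2+E_n(y_n)+E_{n+1}(y_n)\le CD_n.\tag{6}$$

**Lemma 3** *Under Assumption 1 and (A2), for all $n\ge1$,*

$$E_{n+1}(z)\le E_n(z)+2\overline\lambda F(z)+CD_n+2\langle\xi_n,y_n-z\rangle\qquad(z\in\operatorname{dom}\varphi),\tag{7}$$

$$E_{n+1}(z)+cD_n\le E_n(z)+Cs_n+2\langle\xi_n,y_n-z\rangle\qquad(z\in\Omega).\tag{8}$$

*Proof* **Step 1: An identity.** Let $\hat g=g_n/(1-\zeta)$. Then $x_{n+1}+p_{n+1}=x_n+p_n+\hat g$ and $p_{n+1}=\zeta(p_n+\hat g)$. Hence

$$\begin{aligned}\frac{E_{n+1}(z)-E_n(z)}{1-\zeta}&=2\langle\hat g,x_{n+1}-z\rangle+2\langle\hat g,p_{n+1}\rangle-\|\hat g\|^2+\|p_{n+1}\|^2-\|p_n\|^2\\&=2\langle\hat g,x_{n+1}-z\rangle-\frac{1-3\zeta}{1-\zeta}\|\hat g\|^2-(1-\zeta^2)\Big\|p_n-\frac{\zeta\hat g}{1-\zeta}\Big\|^2.\end{aligned}$$

Set $G_n(z)=2\langle y_n-\theta_n-d_n,y_n-z\rangle$ and $U_n=(1-\zeta)(1-\zeta^2)\|p_n-\zeta\hat g/(1-\zeta)\|^2$. By (5),

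$$E_{n+1}(z)-E_n(z)=G_n(z)+2\langle\xi_n,y_n-z\rangle+2\langle g_n,w_n\rangle-\kappa\|g_n\|^2-U_n.\tag{9}$$

**Step 2: Two bounds for $G_n$.** By Lemma 1,

$$\lambda_n^{-1}(\theta_n+d_n-y_n)-\nabla\psi(\theta_n)\in\partial\varphi(y_n),$$

$$\psi(y_n)-\psi(z)\le\langle\nabla\psi(\theta_n),y_n-z\rangle+\tfrac L2\|y_n-\theta_n\|^2 .$$

Adding the subgradient inequality for $\varphi$ to the second relation gives

$$G_n(z)\le2\lambda_n\big(F(z)-F(y_n)\big)+\lambda_nL\|y_n-\theta_n\|^2.\tag{10}$$

Now (7) follows from (6), (9) and (10).

Let $z\in\Omega$ and $\Delta=\nabla\psi(\theta_n)-\nabla\psi(z)$. Monotonicity of $\partial\varphi$ and Lemma 1 give

$$G_n(z)\le-2\lambda_n\langle\Delta,y_n-z\rangle\le2\lambda_n\Big(\|\Delta\|\,\|y_n-\theta_n\|-\frac{\|\Delta\|^2}L\Big)\le\frac{\lambda_nL}2\|y_n-\theta_n\|^2.\tag{11}$$

**Step 3: Proof of (8).** Choose $\epsilon\in(0,1)$ with $(1+\epsilon)^2\overline\lambda L/2+\epsilon<\kappa$. Combining (10) and (11) with weights $\epsilon$ and $1-\epsilon$, we obtain

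$$G_n(z)\le-2\epsilon\underline\lambda F(y_n)+(1+\epsilon)\frac{\overline\lambda L}2\|y_n-\theta_n\|^2.$$

Moreover, $\|y_n-\theta_n\|^2\le(1+\epsilon)\|g_n\|^2+Cs_n$ and $2\langle g_n,w_n\rangle\le\epsilon\|g_n\|^2+Cs_n$. Insert these three estimates into (9) and use $\|p_n\|^2\le C(U_n+\|g_n\|^2)$. □

The next lemma is the key estimate. Its constant does not depend on the length of $W$. The proof uses (7) at points $z$ that are not solutions, which is where convex minimization differs from a general fixed point problem.

**Lemma 4** *Suppose that Assumption 1 and (A2) hold. Let $W$ be an interval of positive integers, $z\in\Omega$, and $\eta=\|u\|_W+\|d\|_W+\|w\|_W$. Then*

$$\max_{n\in W}\|y_n-z\|^2+V_W(y)^2+\sum_{n\in W}D_n\le C\big(E_{\min W}(z)+\eta^2\big).$$

*Proof* Write $M=\max_{W}\|y_n-z\|$, $V=V_W(y)$, $\mathcal D=\sum_WD_n$ and $R^2=E_{\min W}(z)$. We have $\|\xi\|_W\le\eta$, and $\sum_Ws_n\le\eta^2$ by (4).

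**Step 1: We bound $M$ and $\mathcal D$ in terms of $V$.** For $t\in W$, summation of (8) and Lemma 2 give

$$E_{t+1}(z)+c\sum_{n=\min W}^tD_n\le R^2+C\eta^2+2\eta(2M+V).$$

By (5) and (6), $\|y_t-z\|^2\le6E_{t+1}(z)+2\eta^2$. Absorbing the term $\eta M$ by Young's inequality, we get

$$M^2+\mathcal D\le C(R^2+\eta^2+\eta V).\tag{12}$$

**Step 2: We bound $V$.** Let $I_1,I_2,\dots$ be disjoint subintervals of $W$ of common length $m$, listed from left to right. For $l\ge2$, let $I_l^-$ consist of the $m$ integers immediately preceding $I_l$, and put $\hat I_l=I_l^-\cup I_l$. Then $\hat I_l\subset W$, and the intervals $\hat I_l$ with indices of the same parity are disjoint.

Choose $k_l\in I_l^-$ with $mF(y_{k_l})\le\sum_{n\in I_l^-}D_n$. Put

$$z_l=y_{k_l},\qquad M_l=\max\{\|y_n-z_l\|:k_l\le n\le\max I_l\},$$

and let the maximum be attained at $t_l$. Indices with $M_l=0$ may be discarded. For the others, sum (7) with $z=z_l$ over $K_l=\{k_l+1,\dots,t_l\}$, which has at most $2m$ elements. By (5) and (6), $E_{k_l+1}(z_l)\le CD_{k_l}$ and $M_l^2\le6E_{t_l+1}(z_l)+2D_{t_l}$. Therefore

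$$M_l^2\le C\sum_{n\in\hat I_l}D_n+C\Big|\sum_{n\in K_l}\langle\xi_n,y_n-z_l\rangle\Big|.$$

Let $S^2=\sum_{l\ge2}M_l^2$. Applying Lemma 2 to the even and the odd indices separately yields $S^2\le C\mathcal D+C\eta(S+V)$. Hence $S^2\le C(\mathcal D+\eta^2+\eta V)$.

Now $\operatorname{osc}(y;I_1)\le2M$, and $\operatorname{osc}(y;I_l)\le2M_l$ for $l\ge2$. Taking the maximum over all families and using (12), we find $V^2\le C(R^2+\eta^2+\eta V)$. Thus $V^2\le C(R^2+\eta^2)$, and (12) completes the proof. □

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\{\beta_nv_n\}$, $\{d_n\}$ and $\{e_n\}$ be negligible. Then the sequences $\{x_n\}$ and $\{y_n\}$ generated by Algorithm 3.1 are bounded.*

*Proof* Write $a^*=f(x^*)-x^*$ and $E_n=E_n(x^*)$, and set

$$R_i^2=E_{n_i},\qquad X_i^2=\max_{n_i\le n\le n_{i+1}}E_n,\qquad\tau_i=\|u\|_{W_i}+\|d\|_{W_i}+\|e\|_{W_i}+\max_{n\in W_i}\sqrt{\alpha_n}.$$

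Then $\tau_i\to0$, and we consider only those $i$ for which $\tau_i\le1$. From now on $C$ may also depend on $\rho$ and $\|a^*\|$.

**Step 1: Estimates on one block.** Lemma 1 gives $\|y_n-x^*\|\le\|\theta_n-x^*\|+\|d_n\|$. With (4)–(6), this yields

$$\|\theta_n-x^*\|+\|y_n-x^*\|+\|h_n\|\le C(1+X_i)\qquad(n\in W_i).\tag{13}$$

Since $\sum_{W_i}\alpha_n<2$, it follows that $\|w\|_{W_i}\le C(1+X_i)$. By Lemma 4,

$$V_{W_i}(y)^2+\sum_{n\in W_i}D_n\le C(1+X_i)^2.\tag{14}$$

Using $\sum_{W_i}\alpha_n^2\le2\tau_i^2$, we also obtain

$$\sum_{n\in W_i}s_n\le C\tau_i(1+X_i)^2,\qquad\sum_{n\in W_i}\alpha_n\sqrt{D_n}\le C\tau_i(1+X_i).\tag{15}$$

**Step 2: A scalar recursion.** Let $n\in W_i$. Since $f$ is a $\rho$-contraction,

$$\langle h_n,y_n-x^*\rangle\le-(1-\rho)\|y_n-x^*\|^2+\|\theta_n-y_n\|\,\|y_n-x^*\|+\langle a^*,y_n-x^*\rangle.$$

By (6), $E_n\le2\|y_n-x^*\|^2+CD_n$, and by (14), $D_n\le C(1+X_i)\sqrt{D_n}$. So (8) gives

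$$E_{n+1}+cD_n\le\big(1-(1-\rho)\alpha_n\big)E_n+2\alpha_n\langle a^*,y_n-x^*\rangle+\delta_n,\tag{16}$$

where

$$\delta_n=Cs_n+C(1+X_i)\alpha_n\sqrt{D_n}+2\langle u_n+d_n+e_n,y_n-x^*\rangle.$$

Lemma 2 and (13)–(15) show that

$$\Big|\sum_{n\in K}\delta_n\Big|\le C\tau_i(1+X_i)^2\qquad\text{for every interval }K\subset W_i.\tag{17}$$

**Step 3: Iteration over a block.** Iterate (16) from $n_i$ to $t\in W_i$. The term $\delta_n$ receives the weight $\prod_{k=n+1}^t(1-(1-\rho)\alpha_k)$, which lies in $[0,1]$ and is nondecreasing in $n$. By summation by parts, the weighted sum of the $\delta_n$ also obeys the bound in (17). Put

$$\vartheta=\exp(-(1-\rho))<1,\qquad B_i=2\sum_{n\in W_i}\alpha_n\max\{\langle a^*,y_n-x^*\rangle,0\}.$$

Then

$$X_i^2\le R_i^2+B_i+C\tau_i(1+X_i)^2,\qquad R_{i+1}^2\le\vartheta R_i^2+B_i+C\tau_i(1+X_i)^2.\tag{18}$$

By (13), $B_i\le C(1+X_i)$. For large $i$, the first inequality in (18) therefore gives $X_i\le C(1+R_i)$, and the second then gives $R_{i+1}^2\le\frac{1+\vartheta}2R_i^2+C$. Hence $\{R_i\}$ and $\{X_i\}$ are bounded. The claim follows from (6) and (13). □

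**Theorem 2** *Let Assumptions 1 and 2 hold, and let $\{\beta_nv_n\}$, $\{d_n\}$ and $\{e_n\}$ be negligible. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the solution $x^*\in\Omega$ of (3), and*

$$\lim_{i\to\infty}\sum_{n\in W_i}\big(\Phi(y_n)-\min\Phi\big)=0.\tag{19}$$

*Proof* We keep the notation of the preceding proof.

**Step 1: We show that $B_i\to0$.** Let $\mathcal B$ be a ball containing $\{y_n\}$, and let $\epsilon>0$. There is a constant $C_\epsilon>0$ such that

$$\langle a^*,y-x^*\rangle\le\epsilon+C_\epsilon F(y)\qquad\forall y\in\mathcal B.$$

Otherwise there are points $z_k\in\mathcal B$ with $\langle a^*,z_k-x^*\rangle>\epsilon+kF(z_k)$, which forces $F(z_k)\to0$. By weak lower semicontinuity, a weak cluster point $z$ of $\{z_k\}$ belongs to $\Omega$. It satisfies $\langle a^*,z-x^*\rangle\ge\epsilon$, contrary to (3).

Consequently $B_i\le4\epsilon+2C_\epsilon\tau_i^2\sum_{W_i}D_n$. The last sum is bounded by (14) and the boundedness of $\{X_i\}$. Since $\epsilon$ is arbitrary, $B_i\to0$.

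**Step 2: We conclude.** By (18), $\limsup R_i^2\le\vartheta\limsup R_i^2<\infty$. So $R_i\to0$, and then $X_i\to0$. By (6), $x_n\to x^*$. Finally, summing (16) over $W_i$ gives

$$c\sum_{n\in W_i}D_n\le R_i^2+B_i+C\tau_i(1+X_i)^2\to0.$$

This proves (19). It also shows that $y_n-x_{n+1}=-w_n\to0$, so $y_n\to x^*$. □

We now show that the condition on the perturbations is exact on classes defined by partial sums. For each $i$, let $\omega_i:\{1,\dots,N_i\}\to[0,\infty)$ be *quasi-concave*, meaning that $\omega_i(m)$ is nondecreasing and $\omega_i(m)/m$ is nonincreasing. Let $\mathcal E$ be the class of sequences $\nu$ such that

$$\|\nu(I)\|\le\omega_i(|I|)\qquad\text{for all }i\text{ and all intervals }I\subset W_i,$$

and put

$$\Theta_i=\sum_{j\ge0:\ 2^j\le N_i}\Big(\frac{N_i}{2^j}\Big)^{1/2}\omega_i(2^j).$$

**Theorem 3** *Let $\{\alpha_n\}$ satisfy (A1).*

1. *Suppose $\Theta_i\to0$. Then every member of $\mathcal E$ is negligible. Hence, under Assumptions 1 and 2, the conclusions of Theorem 2 hold whenever $\{\beta_nv_n\},\{d_n\},\{e_n\}\in\mathcal E$.*
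2. *Suppose $\Theta_i\not\to0$. Take $H=\ell^2$, $\psi=0$, $f=0$ and $\zeta_n=0$, and let $\varphi$ be the indicator function of the nonnegative cone, so that $x^*=0$. There is $\nu\in\mathcal E$ such that, if one of the three perturbations equals $\nu$ and the other two vanish, then $x_n\not\to x^*$ for all starting points and step sizes.*

*Proof* Part 1 follows from $q_m(\nu;W_i)\le(N_i/m)^{1/2}\omega_i(m)$ and (4).

For part 2 we construct $\nu$ block by block. Fix $i$, and write $N=N_i$, $\omega=\omega_i$ and $a_j=2^{-j/2}\omega(2^j)$ for $1\le2^j\le N$. Thus $\Theta_i=\sqrt N\sum_ja_j$.

**Step 1: Selection of scales.** Let $\mathcal J$ be the set of indices $j$ such that $a_k\le2^{|k-j|/4}a_j$ for all $k$. For any $k$, an index $j$ maximizing $2^{-|k-j|/4}a_j$ lies in $\mathcal J$, by the triangle inequality, and satisfies $a_k\le2^{-|k-j|/4}a_j$. Since $\sum_{k\in\mathbb Z}2^{-|k|/4}<12$,

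$$\sum_ka_k\le12\sum_{j\in\mathcal J}a_j.\tag{20}$$

Let $1\le m\le N$. If $j_-$ is the largest element of $\mathcal J$ with $2^{j_-}\le m$, then for $j\le j_-$,

$$\omega(2^j)\le2^{-(j_--j)/4}\omega(2^{j_-})\le2^{-(j_--j)/4}\omega(m).$$

If $j_+$ is the smallest element of $\mathcal J$ with $2^{j_+}>m$, then for $j\ge j_+$,

$$2^{-j}\omega(2^j)\le2^{-(j-j_+)/4}\,2^{-j_+}\omega(2^{j_+})\le2^{-(j-j_+)/4}\omega(m)/m.$$

Summing the two geometric series, and omitting either one if the corresponding index does not exist, we obtain

$$\sum_{j\in\mathcal J}\omega(2^j)\min\{1,m2^{-j}\}\le\frac{2\omega(m)}{1-2^{-1/4}}.\tag{21}$$

**Step 2: Construction of $\nu$.** For $t\in\mathbb Z$, put $\Lambda_j(t)=\max\{1-|t|2^{-j},0\}$ and $\phi=\sum_{j\in\mathcal J}a_j\Lambda_j$. In $\ell^2(\mathbb Z)$ we have $\|\Lambda_j(\cdot+1)-\Lambda_j\|^2=2^{1-j}$ and $\|\Lambda_j\|^2\le2^j$. As $\Lambda_j\ge0$, these give

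$$\|\Lambda_j(\cdot+m)-\Lambda_j\|\le\sqrt2\,2^{j/2}\min\{1,m2^{-j}\}.$$

By (21), $\|\phi(\cdot+m)-\phi\|\le18\,\omega(m)$.

Index the coordinates of $\ell^2$ by $l\ge0$. For $0\le k<N$, define

$$\nu_{n_i+k}(l)=\tfrac1{18}\big(\phi(k-l)-\phi(k+1-l)\big)\quad(0\le l\le N/2),\qquad\nu_{n_i+k}(l)=0\quad(l>N/2).$$

Sums over intervals telescope, so $\|\nu(I)\|\le\omega(|I|)$ for $I\subset W_i$. Hence $\nu\in\mathcal E$. Note also that $\nu_{n_i+k}(l)\ge0$ for $k\ge l$.

**Step 3: Failure of convergence.** Let $x^+$ denote the coordinatewise positive part of $x$. If $e=\nu$, the algorithm reads $x_{n+1}=(1-\alpha_n)x_n^++\nu_n$. In the other two cases it reads $x_{n+1}=(1-\alpha_n)(x_n+\nu_n)^+$, and then $x_n\ge0$ for $n\ge2$. In every case, for $n\ge2$,

$$\nu_n(l)\ge0\quad\Longrightarrow\quad x_{n+1}(l)\ge(1-\alpha_n)\big(x_n^+(l)+\nu_n(l)\big).$$

For large $i$ we have $\alpha_n\le1/2$ on $W_i$, so $\prod_{n\in W_i}(1-\alpha_n)\ge\exp(-4)$. Let $0\le l\le N/2$, and apply the implication for $n=n_i+l,\dots,n_{i+1}-1$. Since $\Lambda_j(N-l)\le1/2$,

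$$x_{n_{i+1}}(l)\ge\frac{\exp(-4)}{18}\big(\phi(0)-\phi(N-l)\big)\ge\frac{\exp(-4)}{36}\sum_{j\in\mathcal J}a_j.$$

There are at least $N/2$ such coordinates. By (20),

$$\|x_{n_{i+1}}\|\ge\frac{\exp(-4)}{432\sqrt2}\,\Theta_i,$$

and the right side does not tend to zero. □

**Corollary 1** *Let $\omega_i(m)=\varepsilon_im^\gamma$ with $\varepsilon_i\ge0$ and $0\le\gamma\le1$. The criterion $\Theta_i\to0$ of Theorem 3 takes the following form. The last column refers to $\alpha_n=(n+1)^{-r}$ with $0<r\le1$.*

| Exponent | Any $\{\alpha_n\}$ satisfying (A1) | $\alpha_n=(n+1)^{-r}$ |
|---|---|---|
| $\gamma<1/2$ | $\varepsilon_iN_i^{1/2}\to0$ | $\varepsilon_i=o(\alpha_{n_i}^{1/2})$ |
| $\gamma=1/2$ | $\varepsilon_iN_i^{1/2}\log N_i\to0$ | $\varepsilon_i=o\big(\alpha_{n_i}^{1/2}/\log(1/\alpha_{n_i})\big)$ |
| $\gamma>1/2$ | $\varepsilon_iN_i^{\gamma}\to0$ | $\varepsilon_i=o(\alpha_{n_i}^{\gamma})$ |

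*Proof* We have $\Theta_i=\varepsilon_i\sqrt{N_i}\sum_{2^j\le N_i}2^{j(\gamma-1/2)}$, which gives the middle column. If $\alpha_n\ge c_0/n$ for some $c_0>0$, the minimality of $n_{i+1}$ gives

$$n_{i+1}\le\exp(1/c_0)\,n_i+1.\tag{22}$$

So for $\alpha_n=(n+1)^{-r}$, the parameters within a block agree up to a fixed factor, and $N_i$ is comparable to $1/\alpha_{n_i}$. □

**Corollary 2** *Let (A1) hold with $\alpha_n\ge c_0/n$ for some $c_0>0$. Let $\nu_n$ be square-integrable random vectors such that*

$$\mathbb E\langle\nu_m,\nu_n\rangle=0\quad(m\ne n),\qquad\sum_n\mathbb E\|\nu_n\|^2\log^2(n+1)<\infty.$$

*Then $\nu$ is almost surely negligible.*

*Proof* Each index lies in at most $m$ intervals of length $m$, so $\mathbb E\,q_m(\nu;W_i)^2\le\sum_{W_i}\mathbb E\|\nu_n\|^2$. By Minkowski's inequality,

$$\mathbb E[\nu]_{W_i}^2\le(1+\log_2N_i)^2\sum_{n\in W_i}\mathbb E\|\nu_n\|^2.$$

By (22), these numbers are summable in $i$. Hence $[\nu]_{W_i}\to0$ almost surely. □

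**Remark 1** Under (B1) the step sizes converge. If their limit is less than $2/L$, then (B1)–(B3) imply Assumption 2 with $\zeta=0$, and Theorem 2 contains Theorems 2 and 3 of [4]. If the limit equals $2/L$, the assertion of [4, Theorem 2] can fail, as Example 2 shows.

**Remark 2** Corollary 2 requires no martingale property, and its exceptional null set does not depend on $\psi$, $\varphi$ or $f$. Convergence therefore holds even for a problem chosen with knowledge of the whole noise sequence.

The corollary also covers deterministic orthogonal sequences. For $\alpha_n=1/(n+1)$, one may take $e_n=n^{-s}v_n$ with $\{v_n\}$ orthonormal and $s>1/2$. Likewise, one may superiorize along orthonormal directions with $\beta_n=n^{-s}$. For $s<1$, these perturbations are neither summable nor $o(\alpha_n)$.

### 3.1 Application to signal recovery

Let $A$ be a nonzero bounded linear operator from $\ell^2$ into a Hilbert space, and let $\mu>0$. The LASSO problem

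$$\min_{x\in\ell^2}\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1$$

has a coercive objective and is of the form (1) with $L=\|A\|^2$. Suppose that only a noisy measurement $b_n=b+\nu_n$ is available at step $n$. Take

$$\lambda=1/L,\qquad\zeta_n=1/5,\qquad\alpha_n=1/(n+1),\qquad f(x)=x/2,$$

and compute

$$y_n=\operatorname{prox}_{\lambda\mu\|\cdot\|_1}\big(\theta_n-\lambda A^*(A\theta_n-b_n)\big),$$

with no other perturbation. Assumption 2 holds because $1/2<\kappa=5/8$. The gradient error is $d_n=\lambda A^*\nu_n$, and it is negligible whenever $\nu$ is.

Let the noise satisfy the hypotheses of Corollary 2. Then almost surely, and simultaneously for all $A$, $b$ and $\mu$, the iterates converge in norm to the solution of least norm. By (19) and convexity, the block averages $\bar y_i=N_i^{-1}\sum_{n\in W_i}y_n$ satisfy

$$\Phi(\bar y_i)-\min\Phi=o(1/N_i)=o(1/n_{i+1}).$$

## 4 Examples

The first example shows that Theorem 2 cannot be derived from the averagedness of the proximal gradient mapping alone.

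**Example 1** Let (A1) hold, and regard the complex space $\ell^2$, with unit vectors $\mathbf b_1,\mathbf b_2,\dots$, as a real Hilbert space. Let $T$ multiply the $i$th coordinate by $(1-\mathrm iN_i^{-1/2})^{-1}$. This is the resolvent of a bounded skew operator, so it is firmly nonexpansive. Its only fixed point is $0$.

Put $t_i=\arctan N_i^{-1/2}$ and

$$e_{n_i+k}=N_i^{-1}\exp(\mathrm ikt_i)\,\mathbf b_i\qquad(0\le k<N_i).$$

Summing a geometric series gives $\|e(I)\|\le C\min\{|I|/N_i,\ N_i^{-1/2}\}$ for $I\subset W_i$. Therefore

$$[e]_{W_i}\le C\sum_{j\ge0}\min\{(2^j/N_i)^{1/2},2^{-j/2}\}\le CN_i^{-1/4},$$

and $e$ is negligible.

Consider $x_{n+1}=(1-\alpha_n)Tx_n+e_n$ with $x_1=0$. The $i$th coordinate of $x_{n_{i+1}}$ is a sum of $N_i$ terms, all with argument $(N_i-1)t_i$. For large $i$, each term has modulus at least $N_i^{-1}\exp(-4)(1+1/N_i)^{-N_i/2}$. Thus $\|x_{n_{i+1}}\|\ge\exp(-9/2)$, and $x_n\not\to0$.

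The second example shows that the step sizes cannot be allowed to approach $2/L$ under (B1)–(B3) alone.

**Example 2** In (2), take $H=\mathbb R$, $\psi(x)=x^2/2$, $\varphi=0$, $f\equiv1$, $\zeta_n=0$ and $e_n=0$. Then $L=1$ and $\Omega=\{0\}$. Let $\lambda_n=2-2^{-n}$, and let $\alpha_n=1/n$ for even $n$ and $\alpha_n=2^{-n}$ for odd $n$. Conditions (B1)–(B3) hold.

The iteration is $x_{n+1}=\alpha_n-c_nx_n$ with $c_n=(1-\alpha_n)(1-2^{-n})$. For even $n$,

$$x_{n+2}+1=c_nc_{n+1}(x_n+1)+O(2^{-n}),\qquad0\le c_nc_{n+1}\le1-1/n.$$

Hence $x_{2k}\to-1\notin\Omega$ from every starting point.

## 5 Conclusions

Under Assumptions 1 and 2, the inertial viscosity proximal gradient algorithm converges strongly for all negligible superiorization steps, gradient errors and outer errors. This class is larger than the summable one, and it is described by partial sums that do not involve the problem being solved.

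For classes given by quasi-concave bounds on partial sums, the condition $\Theta_i\to0$ is necessary and sufficient for convergence on all problems. The necessity proof uses an infinite-dimensional space and zero inertia. We do not claim that negligibility is necessary for each individual perturbation sequence or for each individual problem.
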